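# Nonparametric Difference-in-Differences with Continuous Treatments When Treatment Ranks Are Not Preserved

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Haultfœuille, Hoderlein and Sasaki identify the effects of a continuous treatment from repeated cross-sections, using a point where the treatment cdfs cross as a control group. Their model treats a reform as preserving ranks in the treatment. We ask what such a point identifies otherwise, assuming only that no treatment level is crossed in both directions. We obtain the exact identified set of the nonparametric time trend. If the cdfs are tangent, the original formula remains valid under arbitrary first-stage heterogeneity. If they cross once at an angle, the trend is only set identified, and the ratio of the two densities determines the width of the set. We derive sharp bounds on the average effect over any range of the treatment. Given the trend, effects over the range between two crossings are point identified, whereas effects at a single treatment level have only trivial bounds. A continuous covariate can guarantee a tangency. Finally, the minimax rate for the trend is $n^{-(k-1)/(2k-1)}$ when the cdfs have contact of order $k$.

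**Keywords:** difference-in-differences, continuous treatment, repeated cross-sections, rank invariance, monotonicity, partial identification.

## 1 Introduction

A difference-in-differences design needs a group whose treatment does not change and whose composition is stable. With a continuous treatment and repeated cross-sections, no such group is directly observed. D'Haultfœuille, Hoderlein and Sasaki (2022, hereafter DHS) locate one from the data. If the treatment cdfs of two periods cross at $c$, the units at $c$ have the same rank and the same treatment in both periods. Comparing their outcome distributions gives the time trend, as in Athey and Imbens (2006). Comparing other ranks then gives treatment effects.

This argument requires units of equal rank to be comparable over time. DHS point out, building on Kasy (2011), that this generally fails when the treatment depends on several unobservables. The concern applies to their own study of a tax credit, which, as they note, some eligible families do not claim. Claimants then overtake non-claimants in the income distribution.

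In this paper, we ask whether a crossing point is still a control group when ranks are reshuffled. We replace rank preservation by the condition that, at each treatment level, the reform moves units across that level in one direction only. This covers rank preservation, the monotonicity condition of Angrist and Imbens (1995), incomplete take-up and heterogeneous changes of scale. It also guarantees that nobody crosses $c$.

The idea behind our answer is the following. The group at $c$ is a limit of windows $(c,c+\varepsilon]$. Such a window has mass of order $\varepsilon$, and the mass that enters or leaves it equals the gap between the two cdfs at $c+\varepsilon$. If the cdfs are tangent, this turnover is negligible. If they cross at an angle, it is a fixed fraction of the window, however narrow the window is. The transversal crossing that DHS assume for their asymptotic theory is thus the case in which their formula depends on rank preservation.

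Our main theorem turns this observation into a necessary and sufficient condition. A time trend is compatible with the data if and only if one explicit function is monotone at each point where the cdfs meet. We then solve for the sharp bounds on average effects over any set of treatment values. Even with a known trend, the only nontrivial effects that are point identified are those over whole ranges between consecutive meeting points.

We consider two extensions. First, a continuous covariate forces a tangency under conditions that are stable to perturbations of the data. Second, identification at a tangency survives bounded flows in the opposite direction. We also find the minimax rate for estimating the trend.

Section 2 presents the model and the identification results, and relates them to earlier work. Section 3 contains the extensions and Section 4 treats estimation. Section 5 returns to the application of DHS, and Section 6 concludes. Proofs are in the appendix.

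## 2 Model and Main Identification Results

### 2.1 Assumptions

There are two periods. The treatment takes values in an open interval $\mathcal X$. Outcomes are bounded, and we rescale them to $[0,1]$ in each period.

**Assumption 1** (stationary population). There are a random triple $(X_1,X_2,U(\cdot))$, with $X_t\in\mathcal X$ and $U:\mathcal X\to[0,1]$, and an increasing homeomorphism $g$ of $[0,1]$, such that cross-section $t$ is drawn from the law $P_t$ of $(X_t,Y_t)$, where
$$Y_1=g(U(X_1)),\qquad Y_2=U(X_2).$$

Here $U(x)$ is the period-2 potential outcome and $g$ is the time trend. The variable $X_t$ is the treatment that a given type of unit receives in the environment of period $t$. The pair $(X_1,X_2)$ therefore consists of potential treatments, and need not describe the history of an individual. Its dependence with $U(\cdot)$ is unrestricted.

Write $\widetilde Y_1=g^{-1}(Y_1)$. Let $F_t$ be the cdf of $X_t$, and define the net flow across $x$ by
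$$J(x)=F_1(x)-F_2(x)=P(X_1\le x<X_2)-P(X_2\le x<X_1).$$

**Assumption 2** (no counterflow). For each $x\in\mathcal X$, at least one of $P(X_1\le x<X_2)$ and $P(X_2\le x<X_1)$ is zero.

The direction may vary with $x$. Rank preservation, $F_1(X_1)=F_2(X_2)$, is a special case. Moreover, any model satisfying the stationarity condition of DHS generates the same data as a rank-preserving population with the same trend.

**Assumption 3** (continuous responses). For each compact $K\subset\mathcal X$, there is a nonrandom function $\omega$ with $\omega(0+)=0$ such that, almost surely, $|U(x)-U(x')|\le\omega(|x-x'|)$ for all $x,x'\in K$.

The function $\omega$ is unknown. The last condition involves only observables.

**Assumption 4** (regularity). Each $P_t$ has a density $p_t$ that is continuous and positive on $\mathcal X\times[0,1]$. The set $\mathcal C=\{x\in\mathcal X:J(x)=0\}$ has finitely many connected components.

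Let $f_t$ be the density of $X_t$, and $G_t(\cdot|x)$ the cdf of $Y_t$ given $X_t=x$. We call $c\in\mathcal C$ a *contact point*. It is *tangential* if $f_1(c)=f_2(c)$, and *transversal* otherwise. Every point of a nondegenerate interval in $\mathcal C$ is tangential.

The components of $\mathcal X\setminus\mathcal C$ are called *cells*. Under Assumption 2, nobody crosses a contact point. Hence, almost surely, either $X_1=X_2\in\mathcal C$ or both treatments lie in the same cell. Within a cell, units move weakly up if $J>0$ and weakly down if $J<0$.

Under their assumptions, DHS show that at any contact point
$$g(y)=G_1^{-1}\big(G_2(y|c)\,\big|\,c\big).\tag{2.1}$$

### 2.2 Examples

#### 2.2.1 A Heterogeneous Change of Scale

Let $X_1$ be standard normal and $U$ an independent uniform variable. Suppose that there is no trend and no treatment effect, so that $g(y)=y$ and $U(x)=U$. For some $\epsilon\in(0,1)$, let
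$$X_2=\frac{X_1}{1-\epsilon(1-U)}.$$
Assumptions 1–4 hold, and $0$ is the only contact point. A unit at $0$ is unaffected by the reform.

Yet $Y_2$ given $X_2=0$ has density proportional to $1-\epsilon+\epsilon y$, because units with low $U$ are spread out more. Formula (2.1) therefore finds a trend, which raises the mean outcome by $\epsilon/(12-6\epsilon)$.

A small reform offers no protection. The mean treatment change above $0$ is asymptotic to $\epsilon/\sqrt{2\pi}$. Dividing the spurious effect by this change gives an average slope that tends to $-\sqrt{2\pi}/12\approx-0.21$ as $\epsilon\to0$.

#### 2.2.2 Incomplete Take-Up

Let $X_2=X_1+D\,s(X_1)$, where $s\ge0$ is a benefit schedule and the take-up decision $D\in\{0,1\}$ may depend on $(X_1,U(\cdot))$. Assumption 2 holds and $J\ge0$. Under Assumption 4, every contact point is then a minimum of a differentiable function, so it is tangential.

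### 2.3 Main Identification Results

#### 2.3.1 Step 1: The Time Trend

Suppose that $f_1(c)>f_2(c)$ at a contact point. The reform then pushes units away from $c$ on both sides. Those found near $c$ in period 2 form a subset of those found there in period 1, and their outcomes have barely been affected. It follows that
$$H_c^g(y)=f_1(c)\,G_1(g(y)|c)-f_2(c)\,G_2(y|c)$$
is the distribution function of a positive measure, which describes the units that left. If $f_1(c)<f_2(c)$, the signs are reversed. The first theorem shows that the model has no other implication.

**Theorem 1.** *Suppose that Assumption 4 holds. An increasing homeomorphism $g$ of $[0,1]$ is compatible with $(P_1,P_2)$ and Assumptions 1–3 if and only if $H_c^g$ is monotone for every $c\in\mathcal C$.*

Denote this identified set by $\mathcal G$. The model is refuted exactly when $\mathcal G$ is empty. Since $H_c^g(0)=0$ and $H_c^g(1)=f_1(c)-f_2(c)$, the direction of monotonicity is known, and we obtain the following.

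**Corollary 1.** *Suppose that Assumptions 1–4 hold.*

*(i) If some contact point $c$ is tangential, $g$ is point identified by (2.1).*

*(ii) Suppose that $\mathcal C=\{c\}$ and $r=f_1(c)/f_2(c)\neq1$. For $u\in(0,1)$, the closure of the identified set of $G_2(g^{-1}(u)|c)$ is the intersection of $[0,1]$ with the interval whose endpoints are*
$$r\,G_1(u|c)\qquad\text{and}\qquad r\,G_1(u|c)+1-r.$$

*(iii) Suppose that all contact points are transversal and that (2.1) gives the same function $g_0$ at each of them. Then $g_0\circ\psi\in\mathcal G$ for every diffeomorphism $\psi$ of $[0,1]$ close enough to the identity in the $C^1$ norm.*

The agreement required in (iii) is an implication of the model of DHS. Thus, for data consistent with their model, *the trend remains point identified without rank preservation if and only if the cdfs are tangent somewhere*. Agreement of (2.1) across several transversal crossings does not suffice.

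Part (ii) gives a simple diagnostic. Measured in outcome ranks, the identified interval has length $|1-r|$ before truncation to $[0,1]$.

#### 2.3.2 Step 2: Treatment Effects

For a Borel set $A\subset\mathcal X$ with positive probability, consider
$$\Delta(A)=E[U(X_1)-U(X_2)\mid X_2\in A].$$
This is the average effect of undoing the reform for the units observed in $A$. Let $q=F_1^{-1}\circ F_2$. Under rank preservation, $\Delta(A)$ is the average over $A$ of the parameter $\Delta^{ATT}(x,q(x))$ of DHS. Its only unobserved component is
$$\Gamma(A)=E[U(X_1)\mathbf 1\{X_2\in A\}].$$

To bound $\Gamma(A)$, we must choose which period-1 units end up in $A$. They can be drawn from any treatment level, provided that the flow they create across each $x$ stays between $0$ and $J(x)$. This linear program has the following dual. For a nondecreasing $h:[0,1]\to[0,1]$, let
$$B(h,A)=\inf_\lambda\Big\{E\big[(h(Y_1)-\lambda(X_1))^+\big]+E\big[\lambda(X_2)\mathbf 1\{X_2\in A\}\big]+\int_{\mathcal X}(J\lambda')^-\,dx\Big\}.$$
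Here $a^\pm=\max(\pm a,0)$, and $\lambda$ ranges over the $C^1$ functions whose derivative has compact support in $\mathcal X$. Let $\underline h$ and $\overline h$ be the pointwise infimum and supremum of $g^{-1}$ over $\mathcal G$. With a tangency or a single crossing, Corollary 1 gives them in closed form.

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

*(i) The infimum and the supremum of the identified set of $\Gamma(A)$ are*
$$E[\underline h(Y_1)]-B(\underline h,A^c)\qquad\text{and}\qquad B(\overline h,A).$$

*(ii) Suppose that $g$ is point identified. Then $\Delta(A)$ is point identified if and only if each cell is contained, up to a null set, in $A$ or in $A^c$. In that case,*
$$\Delta(A)=E[g^{-1}(Y_1)\mid X_1\in A]-E[Y_2\mid X_2\in A].$$

*(iii) As an interval $A$ shrinks to a point of a cell, the sharp bounds on $E[U(X_1)\mid X_2\in A]$ converge to $0$ and $1$. This holds even if $g$ is known.*

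The program defining $B$ is convex, and each trial function $\lambda$ gives a valid bound. A simpler bound is available for $A=(a,b]$ inside a cell with $J>0$. At most $J(a)$ units enter and at most $J(b)$ leave, so
$$-J(b)\le\Gamma(A)-E[\widetilde Y_1\mathbf 1\{X_1\in A\}]\le J(a).$$
Wide windows can thus be informative although single points are not.

If $A$ is a cell and the treatments are integrable, dividing $\Delta(A)$ by $E[X_1|X_1\in A]-E[X_2|X_2\in A]$ gives an average of individual slopes. The weights are proportional to $|X_2-X_1|$, as in Angrist and Imbens (1995).

### 2.4 Relationship to Other Approaches

**Fuzzy designs and trimming.** The closest work besides DHS is de Chaisemartin and D'Haultfœuille (2018). They use monotonicity with a discrete treatment and groups fixed in advance. They obtain point identification when the treatment distribution of the control group is stable, and bounds otherwise.

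The necessity part of Theorem 1 is a local version of the inequalities of Balke and Pearl (1997) and Kitagawa (2015). The bounds in Corollary 1(ii) use the trimming idea of Horowitz and Manski (1995) and Lee (2009). Gerard, Rokkanen and Rothe (2020) apply that idea with a ratio of densities in regression discontinuity designs.

Our contribution on the trend is to show that the angle between the cdfs measures the contamination of the control group, and that the resulting local conditions are sufficient globally. Sufficiency requires matching the two cross-sections so that nobody moves against the flow and nobody's response jumps.

**Instrumental variables.** Imbens and Newey (2009) and D'Haultfœuille, Hoderlein and Sasaki (2024) rely on a first stage with scalar heterogeneity. Dong and Lee (2023) allow either rank similarity or monotonicity, with an instrument that has no direct effect. In our setting, that direct effect is the unknown function $g$.

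**Panel data.** Hoderlein and White (2012), Chernozhukov et al. (2015) and the preprint *Changes-in-Changes with a Continuous Treatment* (2026) use units whose observed treatment change is zero or nearly zero. Repeated cross-sections do not reveal who these units are.

**Transport.** For integrable treatments, Assumption 2 says that $(X_1,X_2)$ minimizes $E|X_2-X_1|$ given its marginals. Rank preservation selects one of these minimizers. Nutz and Wang (2022) study couplings that move in a single direction.

## 3 Extensions

### 3.1 Including Covariates

Without covariates, a tangency must come from the design of the reform, since a small change in the cdfs can destroy it. A continuous covariate $Z$ changes this. As in Assumption 2C' of DHS, let the trend be common to all values of $Z$, and write $J(x,z)$ for the conditional net flow.

**Theorem 3.** *Suppose that Assumptions 1–4 hold given $Z=z$ for every $z\in[z_0,z_1]$, with the same $g$, and that $J$ is jointly continuous. Suppose that, for some $[a,b]\subset\mathcal X$, $J(a,z)>0$ and $J(b,z)>0$ for all $z$, and that*
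$$\min_{x\in[a,b]}J(x,z_0)>0>\min_{x\in[a,b]}J(x,z_1).$$
*Then $g$ is point identified.*

In words, the reform moves group $z_0$ upward throughout $[a,b]$, but moves group $z_1$ downward on some inner range. A pair of crossings must appear between the two groups, and it appears at a tangency. All the inequalities are strict, so they survive small uniform perturbations of $J$.

### 3.2 Allowing for Counterflows

Consider the weaker condition that, for some $\Lambda\geq1$ and all $x$,
$$P(X_1\le x<X_2)+P(X_2\le x<X_1)\le\Lambda|J(x)|.\tag{3.1}$$
Assumption 2 is the case $\Lambda=1$. If the smaller flow is at most a fraction $\rho<1$ of the larger, then (3.1) holds with $\Lambda=(1+\rho)/(1-\rho)$.

**Theorem 4.** *Suppose that Assumptions 1, 3 and 4 hold.*

*(i) Under (3.1), the total variation of $H_c^g$ is at most $\Lambda|f_1(c)-f_2(c)|$ for every $c\in\mathcal C$. In particular, (2.1) holds at any tangential contact point, whatever the value of $\Lambda$.*

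*(ii) Without any restriction on flows, every increasing homeomorphism $g$ is compatible with the data.*

We do not claim that the bound in (i) is sharp at transversal crossings when $\Lambda>1$.

## 4 Estimation of the Time Trend

Suppose that we observe two independent i.i.d. samples of size $n$, and that a contact point $c$ is known from the design of the reform. Fix $k>1$ and $M\ge4$. Let $\mathcal P_k$ be the class of models satisfying Assumptions 1–2 and the following conditions, which replace Assumptions 3–4:

- $U(\cdot)$ is $M$-Lipschitz;
- $|J(x)|\le M|x-c|^k$ for all $x$;
- the density of $X_t$ on $[c-1,c+1]$, and the density of $Y_t$ given $X_t$ on $[0,1]$, lie between $1/M$ and $M$.

No smoothness is imposed on the way the composition of the population varies with the treatment.

Let $\widehat G_t$ be the empirical cdf of the outcomes in sample $t$ whose treatment lies in $I=(c-b,c+b]$. Estimate $g^{-1}$ by $\widehat h=\widehat G_2^{-1}\circ\widehat G_1$, or by the identity if a window is empty.

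**Theorem 5.** *There are constants $0<C_1<C_2$, depending only on $(k,M)$, such that for large $n$*
$$C_1\,n^{-\frac{k-1}{2k-1}}\le\inf_{\widetilde h}\ \sup_{\mathcal P_k}\ E\int_0^1|\widetilde h(u)-g^{-1}(u)|\,du\le C_2\,n^{-\frac{k-1}{2k-1}},$$
*where the infimum is over all estimators. The estimator $\widehat h$ with $b=n^{-1/(2k-1)}$ attains the upper bound.*

The exponent vanishes as $k\downarrow1$, in line with Corollary 1. It equals $1/3$ at a quadratic tangency and approaches $1/2$ as the contact becomes flatter.

For comparison, suppose that ranks are preserved and that $F_1,F_2$ are known. The windows $q(I)$ and $I$ then contain the same population. The bias falls from order $b^{k-1}$ to order $b^k$, and the same calculation gives the rate $n^{-k/(2k+1)}$. Relative to this benchmark, giving up rank preservation costs one order of contact.

## 5 Implications for the Marginal Propensity to Consume

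DHS study a change in the Earned Income Tax Credit. They take the income cdfs to coincide on intervals just below \$12,000 and above \$26,800. These contact points are tangential. Under our assumptions, their time trend and the average effect between these two incomes are therefore robust to selective take-up.

They also report a marginal propensity to consume that falls with income, from about $0.5$ to about $0$. By Theorem 2, such a profile is not robust, and a calculation shows how it can arise.

Let $U(x)=U_0+\beta x$, with a common $\beta$ and $E[U_0|X_1]=\mu$. Suppose that all moves are upward and that
$$E[U_0\mid X_1\le x<X_2]=\mu-\sigma(x)$$
for a differentiable selection gap $\sigma$. Then
$$E[U_0\mathbf 1\{X_1\le x\}]-E[U_0\mathbf 1\{X_2\le x\}]=(\mu-\sigma(x))J(x).$$
Differentiating gives $E[U_0|X_2=x]=\mu+(\sigma J)'(x)/f_2(x)$. With the correct trend, the slope estimand of DHS is therefore
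$$\frac{E[\widetilde Y_1|X_1=q(x)]-E[Y_2|X_2=x]}{q(x)-x}=\beta+\frac{(\sigma J)'(x)}{f_2(x)\,(x-q(x))}.$$

For a small reform, the denominator on the right is close to $J(x)$. Where $J$ is roughly constant, the bias is then roughly $\sigma'(x)$. A constant $\beta=0.25$ would appear as a linear decline from $0.5$ to $0$ between \$15,200 and \$23,400 if $\sigma$ had a hump of about \$500. This is less than a tenth of the standard deviation of consumption that DHS report for that range. These figures only illustrate the order of magnitude; we have not reanalyzed their data.

## 6 Conclusion

When a reform reshuffles treatment ranks, the value of a crossing point as a control group depends on the angle at which the cdfs meet. A tangency identifies the time trend, while a transversal crossing gives inequalities that we have shown to be exhaustive. Given the trend, effects are point identified over the ranges between contact points and sharply bounded over all other sets. Our results concern two periods and bounded outcomes. Sharp sets with more periods, and inference when the tangency must be located from the data, remain open.

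## Appendix: Proofs

### A.1 Notation and Three Lemmas

Fix $g$, and let $\widetilde P_1$ be the law of $(X_1,g^{-1}(Y_1))$. Define measures on $[0,1]$ by
$$m_1(x)([0,y])=\int_0^{g(y)}p_1(x,u)\,du,\qquad m_2(x)([0,y])=\int_0^{y}p_2(x,u)\,du.$$
Then $\widetilde P_1=m_1(x)(dy)\,dx$ and $P_2=m_2(x)(dy)\,dx$. The function $H_c^g$ is the distribution function of $m_1(c)-m_2(c)$, a signed measure of total mass $J'(c)$.

By Assumption 4, each $m_t(x)$ is atomless with support $[0,1]$. Also, for $x$ in a compact set and $\delta>0$,
$$(1-\delta)\,m_t(x)\le m_t(x')\le(1+\delta)\,m_t(x)\quad\text{whenever }|x'-x|\text{ is small enough.}\tag{A.1}$$
These properties are symmetric in the two periods.

We use the following terms.

- A *plan* is a finite measure on quadruples $(x_1,y_1,x_2,y_2)$.
- If a plan has $x_1\le x_2$, its *flow* at $x$ is the mass of $\{x_1\le x<x_2\}$. This equals the difference between the distribution functions of $x_1$ and $x_2$.
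- The *quantile plan* of two measures of equal mass matches treatments by quantiles, and then outcomes by conditional quantiles. It has no counterflow.
- A plan is *tame* if, for every compact $K\subset\mathcal X$ and $\delta>0$, there is $\eta>0$ such that $\{x_1\in K,\ |x_2-x_1|\le\eta,\ |y_2-y_1|>\delta\}$ is null. Replacing $x_1\in K$ by $x_2\in K$ gives an equivalent definition.

**Lemma 1.** *Under Assumptions 1, 3, 4 and (3.1), the total variation norm of $m_1(c)-m_2(c)$ is at most $\Lambda|J'(c)|$ for every $c\in\mathcal C$.*

*Proof.* Let $I=(c,c+\varepsilon]$. By (3.1), nobody crosses $c$. A unit with exactly one treatment in $I$ must therefore cross $c+\varepsilon$, and this event has probability at most $\Lambda|J(c+\varepsilon)|$. Units with both treatments in $I$ have probability $O(\varepsilon)$ and satisfy $|\widetilde Y_1-Y_2|=o(1)$ uniformly.

Hence, for continuous $\phi$ with $|\phi|\le1$,
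$$\big|E[\phi(\widetilde Y_1)\mathbf 1\{X_1\in I\}]-E[\phi(Y_2)\mathbf 1\{X_2\in I\}]\big|\le\Lambda|J(c+\varepsilon)|+o(\varepsilon).$$
Divide by $\varepsilon$, let $\varepsilon\downarrow0$ using (A.1), and take the supremum over $\phi$. ∎

**Lemma 2.** *Every tame coupling of $\widetilde P_1$ and $P_2$ is the law of $(X_1,U(X_1),X_2,U(X_2))$ for a population satisfying Assumptions 1 and 3.*

*Proof.* Tameness implies that $y_1=y_2$ almost everywhere on $\{x_1=x_2\}$. Let $U$ interpolate linearly between $(x_1,y_1)$ and $(x_2,y_2)$, and be constant beyond them.

Let $K$ be a compact interval, and take $x,x'\in K$ with $|x-x'|\le\ell$. There are three cases.

- If the segment between $x_1$ and $x_2$ misses $K$, then $U(x)=U(x')$.
- If $|x_2-x_1|\ge\sqrt\ell$, then $|U(x)-U(x')|\le\sqrt\ell$.
- Otherwise, for small $\ell$, $x_1$ lies in a fixed compact neighborhood of $K$. Then $|U(x)-U(x')|\le|y_2-y_1|$, which by tameness tends to zero uniformly as $\ell\to0$. ∎

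**Lemma 3.** *Suppose that Assumption 4 holds and that $H_c^g$ is monotone for all $c\in\mathcal C$. Let $\pi$ be a coupling of the restrictions of $\widetilde P_1$ and $P_2$ to a cell with $J>0$, such that $x_1\le x_2$. Then $\pi$ is a weak limit of tame couplings of the same measures with $x_1<x_2$. The same holds, with the periods exchanged, on a cell with $J<0$.*

*Proof.* Let the cell be $(c,d)$. Fix $\epsilon\in(0,1)$ and compact intervals $K,K'\subset(c,d)$, with $K$ in the interior of $K'$. We build a coupling from three parts.

*Part 1: the bulk.* Restrict $\pi$ to $\{x_1,x_2\in K\}$, multiply it by $1-\epsilon$, and add $\delta\in(0,\epsilon)$ to $x_2$. Call the result $\pi^{(1)}$.

For small $\delta$, its treatments lie in $K'$. By (A.1), its marginals are at most $(1-\epsilon/2)\widetilde P_1$ and $(1-\epsilon/2)P_2$. Its flow vanishes outside $K'$. On $K'$, where $J$ is bounded away from zero, its flow is at most
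$$(1-\epsilon)\,[J(x)+F_2(x)-F_2(x-\delta)]\le(1-\epsilon/2)\,J(x).$$

*Part 2: the surplus at the endpoints.* Suppose that $c\in\mathcal X$. Then $J'(c)\ge0$, so monotonicity of $H_c^g$ gives $m_1(c)\ge m_2(c)$. If $J'(c)=0$, the two measures are equal and we do nothing.

Otherwise, choose $c_0\in(c,\inf K')$ such that $J'>0$ on $[c,c_0]$. For $0<\eta<c_0-c$, define on $[c,c_0]$
$$\chi(x)=\Big(1-\frac{x-c}{\eta}\Big)^+\min\Big\{\frac{J'(x)}{J'(c)},\ \sup\{a:a\,m_1(c)\le m_1(x)\}\Big\},$$
and set $\chi=0$ to the right of $c_0$. By (A.1), $\chi(x)\to1$ as $x\downarrow c$. The measure
$$\chi(x)\,[m_1(c)-m_2(c)](dy)\,dx$$
is at most $\widetilde P_1$ and has mass $O(\eta)$. On $(c,c_0]$, its treatment density satisfies
$$\chi(x)J'(c)<J'(x)<f_1(x).\tag{A.2}$$
Couple it independently with the multiple of $P_2$ restricted to $K'$ that has the same mass.

If $d\in\mathcal X$ and $J'(d)<0$, proceed symmetrically. That is, take the surplus $m_2(d)-m_1(d)$ out of $P_2$ on an interval $[d_0,d)$ to the right of $K'$, and couple it with a multiple of $\widetilde P_1$ restricted to $K'$. Let $\pi^{(2)}$ be the sum of these plans.

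For small $\eta$, $\pi^{(2)}$ uses at most a fraction $\epsilon/4$ of each marginal on $K'$. By (A.2), its flow is strictly less than $J$ on $(c,c_0]$, and likewise on $[d_0,d)$. Elsewhere, its flow is $O(\eta)$ and vanishes outside a fixed compact subset of $(c,d)$. It is thus at most $\epsilon J/4$ there when $\eta$ is small.

*Part 3: the remainder.* Subtract the marginals of $\pi^{(1)}+\pi^{(2)}$ from the two restricted measures. The remainders have equal mass, and their treatment densities are positive almost everywhere on $(c,d)$. The difference of their treatment distribution functions is $J$ minus the two flows, which is strictly positive. Their quantile plan $\pi^{(3)}$ therefore has $x_2=\xi(x_1)$, where $\xi$ is an increasing homeomorphism of $(c,d)$ with $\xi(x)>x$.

If $c\in\mathcal X$ and $x\downarrow c$, the outcome measures being matched are
$$m_1(x)-\chi(x)[m_1(c)-m_2(c)]\qquad\text{and}\qquad m_2(\xi(x)),$$
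with $\chi=0$ if $J'(c)=0$. Both converge in total variation to $m_2(c)$. This limit has a continuous and strictly increasing distribution function on $[0,1]$. The two conditional quantile functions therefore converge uniformly to the same function, so $|y_2-y_1|\to0$ uniformly.

The same argument applies at $d$ if $d\in\mathcal X$. On compact subsets of $(c,d)$, $\xi(x)-x$ is bounded away from zero. Hence $\pi^{(3)}$ is tame.

The plans $\pi^{(1)}$ and $\pi^{(2)}$ are also tame, because $x_2-x_1$ is bounded away from zero under them. The sum of the three parts is thus a tame coupling with $x_1<x_2$. As $\epsilon\downarrow0$ and $K\uparrow(c,d)$, $\pi^{(1)}$ converges weakly to $\pi$ and the mass of the other two parts vanishes. ∎

### A.2 Theorem 1

For necessity, apply Lemma 1 with $\Lambda=1$. The total variation of $m_1(c)-m_2(c)$ is at most the absolute value of its total mass. This measure therefore has a single sign, and $H_c^g$ is monotone.

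For sufficiency, consider first the nondegenerate components of $\mathcal C$. There $J'=0$, so monotonicity gives $m_1=m_2$, and we use the plan with $x_1=x_2$ and $y_1=y_2$. Isolated contact points have probability zero.

On each of the finitely many cells, the two marginals have equal mass, and their quantile plan moves in the direction given by the sign of $J$. Lemma 3 then provides a tame plan that does the same. The sum of all these plans is a tame coupling without counterflow, and Lemma 2 concludes. ∎

### A.3 Corollary 1

(i) A monotone function with $H_c^g(0)=H_c^g(1)=0$ vanishes. Since $f_1(c)=f_2(c)$, this gives (2.1).

(ii) Let $\kappa=G_2(\cdot|c)\circ g^{-1}\circ G_1^{-1}(\cdot|c)$. By Theorem 1, the admissible $\kappa$ are the increasing homeomorphisms of $[0,1]$ for which $rp-\kappa(p)$ is monotone in $p$. This function runs from $0$ to $r-1$, which gives the bounds. The admissible set is convex, so it remains to approach the endpoints.

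If $r<1$, take $\kappa(p)=rp+(1-r)\kappa_0(p)$, where $\kappa_0$ is any continuous cdf on $[0,1]$. If $r>1$, take a convex combination of the identity, with small positive weight, and either $\min(rp,1)$ or $\max(0,rp+1-r)$.

(iii) There are finitely many contact points. For $g=g_0\circ\psi$, the derivative of $H_c^g$ is
$$\frac{f_1(c)}{f_2(c)}\,p_2(c,\psi(y))\,\psi'(y)-p_2(c,y).$$
When $\psi$ is close to the identity in $C^1$, it has the sign of $f_1(c)-f_2(c)$ for all $y$. ∎

### A.4 Theorem 2

*Reduction to a linear program.* Fix $g\in\mathcal G$. The functional $E[y_1\mathbf 1\{x_2\in A\}]$ is weakly continuous on the couplings of $\widetilde P_1$ and $P_2$. Indeed, the law of $x_2$ is fixed, and $\mathbf 1_A$ can be approximated in $L^1$ by bounded continuous functions.

Under any coupling without counterflow, $x_1=x_2$ on $\mathcal C$, so the contribution of $\mathcal C$ to this functional is fixed. By Lemmas 2 and 3, the identified set of $\Gamma(A)$ given $g$ is therefore dense in the range of the functional over all couplings without counterflow.

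For a function $s=s(X_1,Y_1)$ with values in $[0,1]$, define
$$D_s(x)=E[s\,\mathbf 1\{X_1\le x\}]-P(X_2\in A,\ X_2\le x).$$
Call $s$ *feasible* if $E[s]=P(X_2\in A)$ and $D_s(x)$ lies between $0$ and $J(x)$ for every $x$. Feasibility does not depend on $g$.

Under a coupling without counterflow, $s=P(X_2\in A|X_1,Y_1)$ is feasible, because $D_s$ is the net flow of a subpopulation. Conversely, let $s$ be feasible. Use quantile plans to match the fraction $s$ of period 1 with $\{X_2\in A\}$, and the fraction $1-s$ with $\{X_2\notin A\}$. Their net flows $D_s$ and $J-D_s$ both have weakly the sign of $J$, so their sum has no counterflow.

The range of the functional is thus $\{E[s\,g^{-1}(Y_1)]:s\text{ feasible}\}$.

*Duality.* Let
$$\Psi(s,\lambda)=E[s\,(h(Y_1)-\lambda(X_1))]+E[\lambda(X_2)\mathbf 1\{X_2\in A\}]+\int(J\lambda')^-dx.$$
If $E[s]\ne P(X_2\in A)$, constant functions $\lambda$ give $\inf_\lambda\Psi=-\infty$. Otherwise, integration by parts gives
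$$\Psi(s,\lambda)=E[s\,h(Y_1)]+\int\big[D_s\lambda'+(J\lambda')^-\big]dx.$$

If $s$ is feasible, the integrand is nonnegative and vanishes for $\lambda=0$. If $s$ is not feasible, then by continuity there is an interval on which either $D_s<\min(0,J)$ or $D_s>\max(0,J)$. Take $\lambda'$ supported in that interval, nonnegative in the first case and nonpositive in the second. Scaling it up drives $\Psi$ to $-\infty$.

The set $\{0\le s\le1\}$ is convex and weak-* compact in $L^\infty(P_1)$. The function $\Psi$ is affine and continuous in $s$, and convex in $\lambda$. Under these conditions, the minimax theorem of Fan (1953) allows us to exchange $\max_s$ and $\inf_\lambda$. Maximizing pointwise over $s$ gives
$$\max_{s\text{ feasible}}E[s\,h(Y_1)]=B(h,A).\tag{A.3}$$
Since $s$ is feasible for $A$ if and only if $1-s$ is feasible for $A^c$, the corresponding minimum is $E[h(Y_1)]-B(h,A^c)$.

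*Part (i).* For $g,g'\in\mathcal G$, we have $H_c^{\max(g,g')}=\max(H_c^g,H_c^{g'})$, and similarly for minima. The two functions are monotone in the same direction, so $\mathcal G$ is closed under pairwise maxima and minima.

Hence there is a sequence $g_j\in\mathcal G$ such that $g_j^{-1}$ increases to $\overline h$ at every rational point. By monotonicity, convergence also holds at every continuity point of $\overline h$ in $(0,1)$, and so almost surely at $Y_1$.

By (A.3), $B(h,A)$ is nondecreasing in $h$ and 1-Lipschitz for the norm $E|h(Y_1)|$. Therefore $\sup_{g\in\mathcal G}B(g^{-1},A)=B(\overline h,A)$. The lower bound follows in the same way.

*Part (ii).* If $A$ splits no cell, then $\mathbf 1\{X_1\in A\}=\mathbf 1\{X_2\in A\}$ almost surely, which gives the formula.

Suppose instead that $A$ splits a cell, say one with $J>0$. There $q(x)<x$, so every point of the cell lies in an open interval $I$ such that $q(I)$ is entirely to the left of $I$. By connectedness, one of these intervals has
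$$a=P(X_2\in A\mid X_2\in I)\in(0,1).$$
Start from the quantile plan and rematch $q(I)$ with $I$ independently. This gives a feasible $s$ that equals $a$ on $\{X_1\in q(I)\}$.

On that event, add $\pm\epsilon(\widetilde Y_1-E[\widetilde Y_1|X_1])$ to $s$. For small $\epsilon$, feasibility is preserved, since $D_s$ does not change. But $E[s\widetilde Y_1]$ changes by
$$\pm\epsilon\,E\big[\operatorname{Var}(\widetilde Y_1|X_1)\,\mathbf 1\{X_1\in q(I)\}\big]\neq0.$$

*Part (iii).* Fix $g\in\mathcal G$ and a point $x$ in a cell, say with $J>0$. Choose $a_0<a_1<x<a_2$ in the cell. For $\delta\in(0,1)$, the event $S=\{X_1\in[a_0,a_1],\ \widetilde Y_1>1-\delta\}$ has positive probability.

Suppose that $A\subset(a_1,a_2)$ and that $P(X_2\in A)$ is smaller than both $P(S)$ and $\min_{[a_0,a_2]}J$. Then $s=\mathbf 1_S\,P(X_2\in A)/P(S)$ is feasible, and it gives a conditional mean of at least $1-\delta$. Using $\{\widetilde Y_1<\delta\}$ instead gives a conditional mean of at most $\delta$. ∎

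### A.5 Theorem 3

The function $z\mapsto\min_{[a,b]}J(\cdot,z)$ is continuous and changes sign, so it vanishes at some $z^*$. Since $J(a,z^*)$ and $J(b,z^*)$ are positive, the minimum is attained at an interior point $c$. Thus $J(c,z^*)=\partial_xJ(c,z^*)=0$, and Corollary 1(i) applies given $Z=z^*$. ∎

### A.6 Theorem 4

Part (i) is Lemma 1.

For part (ii), note that $J$ tends to zero at both ends of $\mathcal X$. Because the densities are positive, $|J(x)-J(x')|<1$ for all $x,x'$. It follows that $\sup J-\inf J<1$, and we can choose $a$ with $-\inf J<a<1-\sup J$.

Couple the treatments by $F_2(x_2)=F_1(x_1)+a$ modulo 1, and couple the outcomes in any way. If $x_1$ and $x_2$ could both approach some $x\in\mathcal X$, we would have $J(x)\in\{-a,1-a\}$, which is excluded. Hence $|x_2-x_1|$ is bounded away from zero when $x_1$ stays in a compact set. The coupling is tame for every $g$, and Lemma 2 applies. ∎

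### A.7 Theorem 5

*Upper bound.* Let $G_t^I$ be the cdf of $Y_t$ given $X_t\in I$, and let $h_I=(G_2^I)^{-1}\circ G_1^I$. Both cdfs have densities between $1/M$ and $M$. Hence
$$\int_0^1|h_I-g^{-1}|\,du\le M\int|h_I-g^{-1}|\,dG_1^I=M\,W,$$
where $W$ is the 1-Wasserstein distance between the laws of $\widetilde Y_1$ given $X_1\in I$ and of $Y_2$ given $X_2\in I$.

Let $S=\{X_1\in I,\ X_2\in I\}$. A unit with exactly one treatment in $I$ crosses an endpoint of $I$. By Assumption 2, for $b\le1$,
$$P(S^c\mid X_t\in I)\le\frac{|J(c-b)|+|J(c+b)|}{2b/M}\le M^2b^{k-1}.$$
In particular, $P(S)\ge b/M$ for small $b$. Moreover,
$$E\big[|\widetilde Y_1-Y_2|\,\mathbf 1_S\big]\le M\,E\big[|X_2-X_1|\,\mathbf 1_S\big]\le M\int_I|J|\,dx\le2M^2b^{k+1}.$$
Comparing each conditional law with the corresponding law given $S$ yields $W\le2M^2b^{k-1}+2M^3b^k$.

Since $(G_2^I)^{-1}$ is $M$-Lipschitz, whenever both windows are nonempty,
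$$\|\widehat h-h_I\|_\infty\le M\big(\|\widehat G_1-G_1^I\|_\infty+\|\widehat G_2-G_2^I\|_\infty\big).$$
Let $N_t$ be the number of observations in window $t$. Given $N_t\geq1$, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the expectation of the $t$-th term by a constant times $N_t^{-1/2}$. As $N_t$ is binomial, $E[(N_t+1)^{-1}]\le M/(2nb)$, which also bounds the probability of an empty window.

The risk is therefore $O(b^{k-1}+(nb)^{-1/2})$, uniformly over $\mathcal P_k$. The choice $b=n^{-1/(2k-1)}$ gives the result.

*Lower bound.* Take $c=0$ and $b=n^{-1/(2k-1)}$, and let $\epsilon\in\{0,\ b^{k-1}/2\}$. Let $X_1$ be uniform on $[-1,1]$. Given $X_1=x$, a unit moves with probability $\tau(x)=|x|^{k-1}/2$.

- A unit that does not move has a constant response, uniformly distributed on $[0,1]$.
- A unit that moves has $X_2=x+\operatorname{sign}(x)$. Its outcome $U(X_2)$ is uniform, and its outcome $U(X_1)$ is independent with density
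$$1+\frac{\epsilon\,(1-2y)}{\tau(x)}\,\mathbf 1\{|x|>b\}.$$
This density is nonnegative because $\tau(x)\ge\epsilon$ for $|x|>b$. The response is interpolated as in Lemma 2, so it is 1-Lipschitz.

Finally, set $g_\epsilon(y)=y+\epsilon y(1-y)$.

There is no counterflow, $|J(x)|\le|x|^k/(4k)$, and both treatment densities lie in $[1/4,1/2]$ on $[-1,1]$. In both models, $Y_2$ is uniform and independent of $X_2$.

Given $X_1=x$ with $|x|>b$, $U(X_1)$ has density $1+\epsilon(1-2y)=g_\epsilon'(y)$, so $Y_1$ is uniform. Given $|x|\le b$, the density of $Y_1$ lies in $[2/3,2]$ and differs from 1 by at most $2\epsilon$. Both models thus belong to $\mathcal P_k$.

The Kullback–Leibler divergence between the two sampling distributions is at most $n\,b\,(2\epsilon)^2=1$, where $\epsilon=b^{k-1}/2$. Their overlap, defined as one minus their total variation distance, is then at least $e^{-1}/2$ (Tsybakov, 2009, Lemma 2.6). The two inverse trends are at $L^1$ distance $\epsilon/6$. By the triangle inequality, any estimator has maximal risk at least half this distance times the overlap. This gives the lower bound $n^{-(k-1)/(2k-1)}/(48e)$. ∎
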